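# A Worst-Case Product Law Links Sparsity, Speed and Overshoot of the Two-Processor Virtual Transmission Method

Claude

*Autonomous unpublished manuscript*

*Abstract*—The Virtual Transmission Method (VTM) of Wei and Yang solves the linear system of a circuit by joining its parts with virtual lines. How to choose the admittance matrix of these lines for an unsymmetric system was left open. We find the worst-case limit of this choice, up to logarithmic factors, for the plain stationary iteration on two sub-circuits. Suppose that there are $m$ interfacial nodes, that the preconditioner has $N$ nonzero entries, and that $k$ steps multiply any error by at most $He^{-k/\tau}$. There are sparse circuits of polynomial condition number on which every real preconditioner obeys $N\log(2\tau)\log(mH)\ge cm^2$. Conversely, suppose that the two Schur complements and the inverse of their sum have norm at most $\kappa$. Then, for all positive integers $L$ and $\ell$, some preconditioner achieves $N=O(m+m^2/(L\ell))$, $\tau=(m\kappa)^{O(L)}$ and $H=(m\kappa)^{O(\ell)}$. This preconditioner is unsymmetric, and for $\ell>L$ it also changes the splitting of the interface.

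## I. INTRODUCTION

A VIRTUAL transmission line that is matched to its sub-circuit reflects nothing, and VTM then terminates at once [1]. However, the matched admittance matrix is a Schur complement, which is usually dense. Wei and Yang therefore propose five sparse substitutes. They prove convergence for resistor networks, report failures on a circuit with controlled sources, and pose the choice of the admittance matrix for large unsymmetric systems as an open problem.

VTM is an algebraic form of the Robin method of Lions [2], and tuning the lines is the subject of optimized Schwarz methods [3]. Sparse and data-sparse transmission matrices are designed in [4, 5], and algebraic conditions for advection-diffusion problems in [6]. A general convergence theory, based on energy estimates, is given in [7]. A circuit with amplifiers need not satisfy such an estimate.

For a general matrix, the closest results concern stabilization by scaling. Fisher and Fuller [8] show that a matrix with nonzero leading minors is stabilized by a steeply graded diagonal matrix. A row permutation extends this to every nonsingular matrix [9]. Friedland [10] assigns the whole spectrum by a complex diagonal matrix when no principal minor vanishes. These theorems do not bound the transient. Recent lower bounds for unsymmetric solvers [11] count matrix-vector queries, so they do not constrain a preconditioner designed with full knowledge of the matrix.

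This paper shows that three quantities compete: the number of nonzeros, the logarithm of the settling time, and the logarithm of the overshoot. In the worst case their product must be about $m^2$, whatever the pattern and the values of the preconditioner. Every way of dividing $m^2$ among the three, with at least a constant multiple of $m$ nonzeros, is attained up to logarithmic factors on every polynomially conditioned circuit. We know of no earlier bound of either kind.

In particular, polynomial time together with polynomial overshoot can require $cm^2/\log^2m$ nonzeros, so the dense Schur complement is nearly optimal. With $O(m)$ nonzeros, the best worst-case product of time and overshoot is $\exp(m^{1/2+o(1)})$.

The lower bound uses the real Schur decomposition of Gaussian matrices [12, 13], a logarithmic energy estimate in the spirit of [14], and the counting of sign patterns [15]. The upper bound combines the grading of [8], the row ordering of Shah and Urschel [16], pole placement by Cauchy matrices (see [17]) and bordering (see [18]). The idea of improving eigenvectors by a random perturbation comes from [19, 20]. Here that perturbation must have low rank, which needs a separate proof.

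Section II fixes the model, and Section III gives the identity behind the lower bound. Section IV states the theorems. Section V describes the preconditioner, and Section VI the hard circuit. Section VII concludes. The proofs are in the appendix.

## II. LINEAR SYSTEM AND WIRE TEARING

Tear a circuit into two sub-circuits at $m\ge2$ interfacial nodes, and eliminate the inner nodes. As in [1], this leaves

$$S_1u_1=r_1+i_1,\qquad S_2u_2=r_2+i_2 .$$

Here $u_s$ and $i_s$ are the port voltages and currents, and $S_1,S_2$ are real $m\times m$ Schur complements. Put $S=S_1+S_2$. We call the circuit *$\kappa$-conditioned*, with $\kappa\ge1$, if

$$\|S_1\|,\ \|S_2\|,\ \|S^{-1}\|\le\kappa .$$

Norms are spectral, and $\operatorname{cond}V=\|V\|\|V^{-1}\|$. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive absolute constants.

We consider the transmission equations

$$i_1^k+W_1u_1^k=-i_2^{k-1}+W_1u_2^{k-1},\qquad i_2^k+W_2u_2^k=-i_1^{k-1}+W_2u_1^{k-1}.$$

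The method of [1] is the case $W_1=W_2=W$. Wire tearing also lets the designer decide how the interface block is split. Moving a matrix $\Delta$ from one side to the other amounts to $W_1=W+\Delta$ and $W_2=W-\Delta$.

So we call any real pair $(W_1,W_2)$ with both $W_s+S_s$ nonsingular a *preconditioner*. Its total number of nonzero entries is $N$. Each step multiplies the error in $(u_1,u_2)$ by

$$T=\begin{bmatrix}0&R_1\\R_2&0\end{bmatrix},\qquad
\begin{aligned}R_1&=(W_1+S_1)^{-1}(W_1-S_2),\\ R_2&=(W_2+S_2)^{-1}(W_2-S_1).\end{aligned}$$

For $\tau,H\ge1$, the preconditioner has *settling time* $\tau$ and *overshoot* $H$ if

$$\|T^k\|\le He^{-k/\tau}\quad\text{for all }k\ge0. \tag{1}$$

The overshoot matters in practice because rounding errors are propagated by the same powers of $T$.

## III. PHYSICAL BACKGROUND

A port state $(u,i)$ can be decomposed in two ways. It is a sum of two states admitted by the two source-free sub-circuits. It is also a sum of a forward and a backward wave on the lines. Each decomposition defines an oblique reflection, which changes the sign of the second summand. Put

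$$\Sigma=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad E(Y,Z)=\begin{bmatrix}I&I\\Y&-Z\end{bmatrix},\qquad E_0=E(S_1,S_2).$$

The matrix $E(Y,Z)$ is nonsingular exactly when $Y+Z$ is. The two reflections are

$$X=E_0\Sigma E_0^{-1},\qquad J=E(W_2,W_1)\,\Sigma\,E(W_2,W_1)^{-1}.$$

**Lemma 1**: If $S$ is nonsingular and $T$ has spectral radius below 1, then $W_1+W_2$ is nonsingular, so that $N\ge m$, and

$$JX=E_0(I-T)(I+T)^{-1}E_0^{-1}. \tag{2}$$

Thus convergence puts the spectrum of $JX$ in the right half-plane. The useful feature is that $X$ depends only on the circuit and $J$ only on the lines.

## IV. CONVERGENCE THEORY

**Theorem 1** (Lower Bound): For every large $m$ there is an $m^2$-conditioned circuit with $m$ interfacial nodes and the following properties. Its nodal matrix has order $4m^2+m$, at most three nonzeros in each row and column, and condition number $m^{O(1)}$. Every preconditioner satisfying (1) has

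$$N\cdot\log(2\tau)\cdot\log(mH)\ \ge\ c\,m^2. \tag{3}$$

**Theorem 2** (Upper Bound): For every $\kappa$-conditioned circuit and all integers $L,\ell\ge1$, some preconditioner satisfies (1) with

$$N\le C\Big(m+\frac{m^2}{L\ell}\Big),\qquad \tau=(m\kappa)^{CL},\qquad H=(m\kappa)^{C\ell}.$$

If $\ell\le L$, one can take $W_1=W_2$, so that the given tearing is kept.

For the circuit of Theorem 1 and any $\tau,H\ge m^{C}$, the two theorems determine the least possible $N$ within a factor $O(\log^2m)$.

**Corollary 1**: Take the circuit of Theorem 1 and a budget $Cm\le N\le m^2$. The infimum of $\log(\tau H)$ over preconditioners with at most $N$ nonzeros lies between

$$c\,\frac m{\sqrt N}-\log(2m)\qquad\text{and}\qquad C\,\frac m{\sqrt N}\log m .$$

Both bounds also hold under the restriction $W_1=W_2$.

The first bound follows from (3) and the inequality of arithmetic and geometric means. The second is Theorem 2 with $L=\ell$ of order $m/\sqrt N$.

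Resistor networks behave very differently. There $S_1$ is a grounded graph Laplacian, and spectral sparsification [21] gives a symmetric $W$ with $O(m)$ nonzeros and $S_1\preceq W\preceq2S_1$. If $S_1$ and $S_2$ are positive definite, the estimate in the appendix of [1] then bounds the convergence factor by $1/\sqrt3$.

## V. PRECONDITIONING

A symmetric $W=W_1=W_2$ cannot serve every circuit. If $S_1=S_2$ is skew-symmetric, then $JX=\operatorname{diag}(W^{-1}S_1,\,WS_1^{-1})$ has trace zero, which excludes convergence. We use an unsymmetric bordered diagonal matrix instead.

**Lemma 2**: Let $S,S_0$ be real $m\times m$ matrices with $\|S\|,\|S^{-1}\|,\|S_0\|\le2\kappa$, and let $L,\ell\ge1$ be integers. There is a real $W$ with $O(m+m^2/(L\ell))$ nonzeros such that

$$S^{-1}(W+S_0)=V\operatorname{diag}(\mu_j)V^{-1},$$

where the $\mu_j$ are real, $1\le\mu_j\le(m\kappa)^{O(L)}$, and $\operatorname{cond}V\le(m\kappa)^{O(\ell)}$.

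The construction uses a parameter $b$ of order $1+m/(L\ell)$.

Step 1. Reorder the equations, and choose a diagonal matrix with $L$ widely separated levels. Each level carries at most $b\ell$ eigenvalues.

Step 2. Add a random matrix of rank at most $b$ to control the eigenvectors.

Step 3. Divide the eigenvalues into $3b$ classes, each with $O(\ell)$ members per level. Move each class to the positive axis by a correction of rank one.

Step 4. Realize all the corrections exactly by a border of $4b$ rows and columns.

The settling time comes from the distance between the first level and the last. The overshoot comes from eigenvalues that share both a level and a class. The scaling of [8] corresponds to the extreme case of one node per level.

## VI. EXAMPLE

The circuit of Theorem 1 is random. Let $\Gamma$ be a $2m\times2m$ matrix of independent standard Gaussians, with $m\times m$ blocks $\Gamma_{ij}$. Set

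$$S_1=-\Gamma_{22}^{-1}\Gamma_{21},\qquad S_2=\Gamma_{12}^{-1}\Gamma_{11}.$$

Then $\Gamma E_0=\operatorname{diag}(\Gamma_{12}S,\,-\Gamma_{22}S)$. Hence

$$S^{-1}=(\Gamma^{-1})_{11}\Gamma_{12},\qquad X=\Gamma^{-1}\Sigma\Gamma .$$

With probability $1-o(1)$, we have $\|\Gamma\|\le C\sqrt m$, and the inverses of $\Gamma,\Gamma_{12},\Gamma_{22}$ have norm at most $m$ [22]. The pair $S_1,S_2$ is then $m^2$-conditioned.

We realize $S_s$ by a crossbar of grounded unit resistors and voltage controlled current sources. It has inner nodes $x_{ij},y_{ij}$ for $1\le i,j\le m$, with source-free equations

$$x_{ij}-x_{i-1,j}=0,\qquad y_{ij}-y_{i,j-1}-(S_s-I)_{ij}\,x_{ij}=0 .$$

Here $x_{0j}$ is the voltage of port $j$, and $y_{i0}=0$. Port $i$ draws the current $x_{0i}+y_{im}$, so the Schur complement is $S_s$.

The joined circuit has the order and sparsity stated in Theorem 1. Forward substitution bounds the inverses of the two inner blocks by $m^{O(1)}$. Since $\|S^{-1}\|\le m^2$, the nodal matrix has condition number $m^{O(1)}$.

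Any fixed choice of lines is very unlikely to suit this circuit. Define

$$\Omega_L=\{w\in\mathbb C:\ \operatorname{Re}w\ge-|w|/4,\ \ e^{-L}\le|w|\le e^{L}\}.$$

**Lemma 3**: Let $J=E\Sigma E^{-1}$, where $E$ is any fixed real nonsingular matrix, and let $L\ge1$. Then

$$\Pr\big[\operatorname{spec}(JX)\subset\Omega_L\big]\le\exp(-cm^2/L+Cm\log m).$$

Theorem 1 follows because, at overshoot $H$, only $(mH)^{O(N)}$ choices of $J$ need to be tested.

## VII. CONCLUSION AND FUTURE WORK

VTM on two sub-circuits can be made to converge with $O(m)$ nonzeros whenever $S$ is nonsingular. In the worst case, sparsity is paid for by settling time or by overshoot, and Theorems 1 and 2 give the rate of exchange up to a factor $O(\log^2m)$.

Closing this factor is open. The construction uses the matrix $S$, and we make no claim about its setup cost. The lower bound concerns the stationary iteration of [1]. It does not cover relaxation, Krylov acceleration, or lines that change during the computation.

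## APPENDIX

For nonzero complex numbers we use the relative distance

$$\delta(z,z')=\frac{|z-z'|}{\max(|z|,|z'|)}\le2 .$$

### A. Proof of Lemma 1

The definitions give $S_1+S_2R_2=W_2(I-R_2)$ and $S_2+S_1R_1=W_1(I-R_1)$. In block form,

$$E_0(I-T)=E(W_2,W_1)\operatorname{diag}(I-R_2,\,I-R_1).$$

The left side is nonsingular, so both factors on the right are. The last factor commutes with $\Sigma$, so $J=E_0(I-T)\Sigma(I-T)^{-1}E_0^{-1}$. Since $\Sigma T\Sigma=-T$, we obtain (2). ∎

### B. Proof of Lemma 3

We first show that points confined to $\Omega_L$ are crowded.

**Lemma 4**: Let $z_1,\dots,z_{2m}\in\Omega_L$. Then

$$\sum\log\delta(z_p,z_q)\le-cm^2/L+Cm\log m,$$

whenever the sum runs over all ordered pairs $(p,q)$ except at most $8m$.

Proof: Write $z_p=e^{x_p+i\theta_p}$ and $\zeta_{pq}=e^{-|x_p-x_q|+i(\theta_p-\theta_q)}$. Then $\delta(z_p,z_q)=|1-\zeta_{pq}|$. Put $r=1-1/m$. For $|\zeta|\le1$ we have $r|1-\zeta|^2\le|1-r\zeta|^2$ and $|1-r\zeta|\ge1/m$. So the sum is at most

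$$Cm\log m+\sum_{\text{all }p,q}\log|1-r\zeta_{pq}|=Cm\log m-\sum_{k\ge1}\frac{r^k}kQ_k,$$

where $Q_k=\sum_{p,q}\zeta_{pq}^k$.

Let $f_k(s)=\sum_{p:\,x_p\le s}e^{ik\theta_p-k(s-x_p)}$. Direct integration gives $Q_k=2k\int|f_k|^2$ and $\sum_pe^{ik\theta_p}=k\int f_k$. The function $f_k$ vanishes for $s<-L$ and is a multiple of $e^{-ks}$ for $s>L$. Cauchy–Schwarz therefore gives $|\int f_k|^2\le(2L+2/k)\int|f_k|^2$, that is,

$$Q_k\ge\frac{|\sum_pe^{ik\theta_p}|^2}{kL+1}\ge0 .$$

If $\cos\theta\ge-1/4$, then $2\cos\theta-\cos2\theta\ge3/8$. Hence $|\sum_pe^{ik\theta_p}|\ge m/4$ for $k=1$ or $k=2$. ∎

*Step 1: the spectrum.* Write

$$F=\Gamma E=\begin{bmatrix}A_1&B_1\\A_2&B_2\end{bmatrix},\qquad M=A_2^{-1}B_2B_1^{-1}A_1 .$$

Almost surely $F$ and its four blocks are nonsingular, and $M$ has distinct eigenvalues $t_1,\dots,t_m$. The matrix $JX$ is similar to $\Sigma F\Sigma F^{-1}$. Block elimination gives

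$$\det(wF-\Sigma F\Sigma)=\pm\det B_1\det A_2\,\det\big((w+1)^2I-(w-1)^2M\big).$$

So the spectrum of $JX$ consists of pairs $w_a^{\pm1}$, where

$$\gamma_a:=w_a+w_a^{-1}=2\,\frac{t_a+1}{t_a-1}.$$

We choose $w_a$ with $x_a:=\log|w_a|\ge0$. We shall use the identities

$$|\det F|=|\det B_1\det A_2|\prod_a|1-t_a|,\qquad |t_a-t_b|=\tfrac14|1-t_a||1-t_b||\gamma_a-\gamma_b|, \tag{4}$$

$$|\gamma_a-\gamma_b|=e^{\max(x_a,x_b)}\,\delta(w_a,w_b)\,\delta(w_a,w_b^{-1}). \tag{5}$$

*Step 2: Schur coordinates.* Consider an ordered partition of the $t_a$ into conjugation-closed blocks of sizes $d_j\in\{1,2\}$. There are at most $2^mm!$ such partitions. Each determines a real invariant flag of $M$. Following this flag through the four factors of $M$, we get orthogonal matrices $O_1,O_2,U,V$ such that all $O_s^TA_sU$ and $O_s^TB_sV$ are block upper triangular. These orthogonal matrices are unique up to block diagonal factors.

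Call the diagonal blocks $A_s^j,B_s^j$, and form $F_j$ and $M_j$ from them as in Step 1. We claim that, up to a constant, the Jacobian of these coordinates is

$$\Phi=\prod_j|\det F_j|^{m-d_j}\ \prod\nolimits'|\gamma_a-\gamma_b| . \tag{6}$$

A prime denotes unordered pairs $a,b$ in different blocks.

To check this, vary $O_1,O_2,U,V$ by skew-symmetric matrices with zero diagonal blocks, and look at the resulting blocks $(i,j)$ with $i>j$. The differential is triangular with respect to $i-j$. Its diagonal part sends four $d_i\times d_j$ matrices $(\omega_1,\omega_2,\xi,\nu)$ to

$$(\omega_1A_1^j-A_1^i\xi,\ \ \omega_1B_1^j-B_1^i\nu,\ \ \omega_2A_2^j-A_2^i\xi,\ \ \omega_2B_2^j-B_2^i\nu). \tag{7}$$

Eliminate $\omega_1,\nu,\omega_2$ by the first, second and fourth components. This contributes the factor $|\det A_1^j\det B_2^j|^{d_i}|\det B_1^i|^{d_j}$ and leaves the map $\xi\mapsto A_2^i(M_i\xi-\xi M_j)M_j^{-1}$. So the determinant of (7) has modulus

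$$|\det B_1^i\det A_2^i|^{d_j}\,|\det B_1^j\det A_2^j|^{d_i}\prod_{a\in i,\ b\in j}|t_a-t_b| .$$

With (4), this proves (6).

The density of $F$ is proportional to $\exp(-\|FE^{-1}\|_{\mathrm{Fro}}^2/2)$. Fix $O_1,O_2,U,V$. Interleave the rows and columns of the four triangular matrices into one block upper triangular matrix $\hat F$, with diagonal blocks $F_j$. Interleave the columns of $E\operatorname{diag}(U,V)$ in the same way. Let $\hat E$ be the triangular factor in the QR factorization of the result, with diagonal blocks $E_j$.

The substitution $h=\hat F\hat E^{-1}$ has constant Jacobian, and $\|h\|_{\mathrm{Fro}}=\|FE^{-1}\|_{\mathrm{Fro}}$. Thus, for fixed orthogonal factors, the pulled-back law of $F$ is a multiple of $\Phi\,d\mathcal G(h)$. Here $\mathcal G$ is the standard Gaussian measure on block upper triangular matrices.

We have $F_j=h_jE_j$, where $h_j$ is the $j$th diagonal block of $h$. The numbers $w_a^{\pm1}$ of block $j$ are the eigenvalues of $J_jX_j$, where

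$$J_j=E_j\Sigma E_j^{-1},\qquad X_j=h_j^{-1}\Sigma h_j .$$

*Step 3: a preferred partition.* Let each non-real conjugate pair form a block. Sort the real $t_a$ by increasing $x_a$, and scan the list. Join the current element to the next one if their values of $x$ differ by at most 1. Otherwise leave it single. Order the blocks arbitrarily.

The values $x_a$ of the singles are more than 1 apart. The open intervals spanned by the joined pairs are disjoint. Let $\bar x_a$ be the mean of $x$ over the block of $a$. Replacing one joined pair by its mean lowers $\sum'\max(x_a,x_b)$ by at most $1/2$ for each point strictly inside its interval. Hence

$$\sum\nolimits'\max(\bar x_a,\bar x_b)\ge\sum\nolimits'\max(x_a,x_b)-m/2. \tag{8}$$

Call a coordinate point *bad* if its partition arises in this way and $\operatorname{spec}(JX)\subset\Omega_L$. Apply Lemma 4 to the points $w_a^{\pm1}$, omitting the pairs inside a block. By (5), a bad point satisfies

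$$\sum\nolimits'\log|\gamma_a-\gamma_b|\le\sum\nolimits'\max(x_a,x_b)-cm^2/L+Cm\log m. \tag{9}$$

*Step 4: rotating the blocks.* The group $\prod_jO(2d_j)$ acts by $h_j\mapsto h_jQ_j$. This preserves $\mathcal G$ and every $|\det F_j|$, and it conjugates $X_j$ by $Q_j$. We show that the orbit of a bad point contains a point with much larger $\Phi$.

A real involution of trace zero is orthogonally similar to $\begin{bmatrix}0&D\\D^{-1}&0\end{bmatrix}$, with $D\succeq I$ diagonal. Indeed, bring it to the form $\begin{bmatrix}I&*\\0&-I\end{bmatrix}$ and take the singular value decomposition of the corner. This reduces the claim to order two, where a rotation makes the diagonal zero.

So for a block of size two we can arrange, in one orthonormal basis,

$$J_j=\begin{bmatrix}0&D_1\\D_1^{-1}&0\end{bmatrix},\qquad Q_j^TX_jQ_j=\begin{bmatrix}0&D_2^{-1}P^T\\PD_2&0\end{bmatrix},$$

where $P$ is the plane rotation by any chosen angle $\varphi$. The spectrum of the product consists of the eigenvalues of $D_1PD_2$ and their inverses.

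Put $e^{2y_j}=\det D_1\det D_2$. The trace of $D_1PD_2$ is $\operatorname{tr}(D_1D_2)\cos\varphi$, which takes every value in $[-2e^{y_j},2e^{y_j}]$. So the new values of $w$ can be $e^{y_j\pm i\theta_j}$, for any $\theta_j$. Moreover,

$$e^{2\bar x_a}\le\|\wedge^2J_j\|\,\|\wedge^2X_j\|=e^{2y_j}\qquad\text{for }a\text{ in block }j.$$

Take the $\theta_j$ independent and uniform, and leave the singles unchanged. For $y\ge0$ and $|w'|\ge1$, Jensen's formula shows that the mean of $\log|w+w^{-1}-w'-w'^{-1}|$ over $|w|=e^y$ is $\max(y,\log|w'|)$. So the new $\log|\gamma_a-\gamma_b|$ has mean at least $\max(\bar x_a,\bar x_b)$, unless both $a$ and $b$ are single.

For two singles, (5) shows that the deficit is at most $-2\log(1-e^{-|x_a-x_b|})$. These deficits sum to $O(m)$. With (8) and (9), every bad point satisfies

$$\Phi(h)\le e^{-cm^2/L+Cm\log m}\max_{\text{orbit}}\Phi . \tag{10}$$

*Step 5: integration.* By (7), on an orbit $\Phi$ is the modulus of a polynomial $p$ of degree at most $8m$ in each $Q_j$. Such polynomials form a translation-invariant space of functions on the group, of dimension $n_0\le(8m+1)^{16m}$. For Haar probability measure, the reproducing kernel of this space equals $n_0$ on the diagonal. Hence

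$$\|p\|_\infty^2\le n_0\|p\|_2^2\le n_0\|p\|_\infty\|p\|_1 .$$

So (10) remains true, with a larger $C$, when the maximum is replaced by the mean over the orbit.

Integrate against the invariant measure $\mathcal G$, and then over the orthogonal factors and block sizes. The bad points carry at most a fraction $e^{-cm^2/L+Cm\log m}$ of the total pulled-back mass. By the area formula, that mass is at most $2^mm!$. Almost every $F$ with $\operatorname{spec}(JX)\subset\Omega_L$ comes from a bad point, and Lemma 3 follows. ∎

### C. Proof of Theorem 1

Suppose that the random circuit is $m^2$-conditioned and that some preconditioner violates (3). Put

$$L=\lceil\log(10\tau)\rceil,\qquad \ell=\lceil\log(mH)\rceil .$$

Then

$$N\ge m,\qquad \ell\ge\log m,\qquad NL\ell\le c'm^2, \tag{11}$$

where $c'<1$ is as small as we please if the constant in (3) is small.

*Step 1: a resolvent bound independent of $\tau$.* Let $w\notin\Omega_L$ be nonzero, and put $z=(1+w)/(1-w)$. We claim that

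$$|z|\le1+\frac2{9\tau},\qquad |1-z^2|\le8\Big(1+\frac1\tau-|z|\Big).$$

If $\operatorname{Re}w<-|w|/4$, this follows from $|1-z^2|=4|w|/|1-w|^2$ and $1-|z|^2=-4\operatorname{Re}w/|1-w|^2$. Otherwise $|w|$ or $1/|w|$ exceeds $10\tau$. Then $z$ is within $2/(9\tau)$ of $-1$ or $1$, and the claim follows again.

By (2),

$$E_0^{-1}(I-JX/w)^{-1}E_0=\frac{1-z}2I+\frac{1-z^2}2\,T(I-zT)^{-1}.$$

By (1), $\|T(I-zT)^{-1}\|\le H/(1+1/\tau-|z|)$. So the right side has norm at most $6H$. Now $\operatorname{cond}E_0$ and $\|X\|$ are at most $m^{O(1)}$, and $I-JX/w=(X-J/w)X$. Hence $\|(X-J/w)^{-1}\|\le e^{O(\ell)}$.

Since $\|Ju/w\|\le\|(X-J/w)u\|+\|X\|\|u\|$, every vector $v=(u,Ju/w)$ in the graph of $J/w$ satisfies

$$\|[X,\,-I]\,v\|\ge e^{-O(\ell)}\|v\|. \tag{12}$$

Also, (1) and (2) give $\|J\|\le\Lambda:=e^{C(L+\ell)}$.

Let $\Pi(Y)$ be the orthogonal projector onto the graph of $Y$. Take $\varepsilon=e^{-C\ell}$ with $C$ large. Suppose that another involution $\tilde J$ satisfies

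$$\|\Pi(J/w)-\Pi(\tilde J/w)\|\le3\varepsilon\quad\text{for all }w\ne0. \tag{13}$$

By (12), $[X,-I]$ is injective on the graph of $\tilde J/w$ for every nonzero $w\notin\Omega_L$. Therefore $\operatorname{spec}(\tilde JX)\subset\Omega_L$.

*Step 2: counting.* Fix integers $N,L,\ell$ satisfying (11). Let $\mathcal J$ be the set of all $J$ of norm at most $\Lambda$ that come from pairs $(W_1,W_2)$ with at most $N$ nonzeros and nonsingular sum. This set does not depend on the circuit. We divide it into $e^{O(N\ell)}$ cells, within each of which (13) holds.

Changing the phase of $w$ conjugates both projectors by the same unitary matrix, so only $w>0$ matters. By the singular value decomposition, $\Pi(J/w)$ is 1-Lipschitz in $\log w$. Since $J^{-1}=J$, the singular values of $J$ lie in $[1/\Lambda,\Lambda]$. So for $w<\varepsilon/\Lambda$ and for $w>\Lambda/\varepsilon$, the projector is within $\varepsilon$ of a limit that does not depend on $J$.

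Sample the remaining range with mesh $\varepsilon$ in $\log w$. At each sample, record every entry of $\Pi(J/w)$ to accuracy $\varepsilon/(4m)$. Equal records imply (13).

There are at most $(2m^2)^N$ supports of size $N$. On a fixed support, the recorded entries are rational functions of degree $O(m^2)$ in $N$ real variables, with denominators that are positive whenever $W_1+W_2$ is nonsingular. Since $L\le m^2$, the record is determined by the signs of $e^{O(\ell)}$ polynomials.

By Warren's theorem [15], $s\ge N$ real polynomials of degree at most $d$ in $N$ variables have at most $(Cds/N)^N$ sign vectors. So there are $e^{O(N\ell)}$ records.

*Step 3: union bound.* Choose one $\tilde J\in\mathcal J$ for each record. By Lemma 3 and (11), the probability that one of them has $\operatorname{spec}(\tilde JX)\subset\Omega_L$ is at most

$$\exp(CN\ell-cm^2/L)\le e^{-N\ell}\le m^{-m}.$$

There are at most $m^6$ triples $(N,L,\ell)$. So the circuit of Section VI satisfies Theorem 1 with probability $1-o(1)$. ∎

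### D. Proof of Lemma 2

The absolute constants $C_1,C_2,C_3,b_0$ below are chosen large, in this order. Put

$$b=\max\big(b_0,\lceil m/(L\ell)\rceil\big),\qquad B=b\ell,\qquad n=m-4b .$$

If $n\le0$, the dense matrix $W=S-S_0$ suffices. So assume $n>0$.

We first order the rows, following [16]. Theorem 3.1 of that paper provides a random row order with the following property. For each $k$, the set $I$ of the first $k$ rows has probability proportional to $\det(S_{I,1:k})^2$.

Let $Q$ be an orthonormal basis matrix for the first $k$ columns of $S$. By Cramer's rule and the Cauchy–Binet formula, $\mathbb E\|Q_I^{-1}\|_{\mathrm{Fro}}^2\le k(m-k+1)$. Summing over $k$, we find an order in which every leading principal submatrix of $S$ has inverse of norm at most $m^{3/2}\|S^{-1}\|$. Permuting the rows of $S,S_0,W$ together does not affect the lemma, so we assume this order.

Let $\bar S,\bar S_0$ be the leading $n\times n$ blocks of $S,S_0$. Divide $1,\dots,n$ into at most $L$ consecutive groups $g=1,2,\dots$, each of size at most $B$. Let $P_g$ be the $g$th pivot in the block Gaussian elimination of $\bar S$.

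Choose $q=(m\kappa)^{C_1}\ge100m^2$ so that $q/4$ bounds the norms of $S$, $S_0$, all $P_g^{\pm1}$ and the inverses of all leading principal submatrices. Put

$$\beta=q^{C_2},\qquad \varepsilon=\beta^{-1/2},\qquad \eta=q^{-C_3\ell}.$$

Let $\Delta$ be the diagonal matrix equal to $\beta^g$ on group $g$. For a diagonal $D$, an $n\times b$ matrix $G$ and a $b\times n$ matrix $K$, define

$$W'=\Delta^{1/2}(D+\varepsilon GK)\Delta^{1/2}+\bar S_0,\qquad M'=\bar S^{-1}W' .$$

Let $\mathcal A$ be the annulus $1/q\le|\zeta|\le q$. We call $\beta^g\mathcal A$ *level $g$*.

**Lemma 5**: There are real $D,G,K$, with the diagonal entries of $D$ in $[1,2]$, such that:

(a) The eigenvalues $\lambda_j$ of $M'$ are simple, and each lies on a level.

(b) The matrix of unit eigenvectors of $M'$ has condition number $q^{O(\ell)}$.

(c) The eigenvalues fall into at most $3b$ classes. Each class either is real or lies in the open upper or lower half-plane, and conjugation permutes the classes. A class has $O(\ell)$ members on each level, and within it $\prod_{i\ne j}\delta(\lambda_i,\lambda_j)\ge q^{-O(\ell)}$ for every $j$.

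Proof: Take all entries independent, uniform on $[1,2]$ for the diagonal of $D$, and uniform on $[0,1]$ for $G$ and $K$.

The eigenvalues are almost surely simple, because their discriminant is a nonzero polynomial in $D,G,K$. Indeed, as in [8], take $G=0$ and $\Delta D=\operatorname{diag}(t,t^2,\dots,t^n)$ with $t\to\infty$. Since the leading minors of $\bar S$ are nonzero, the eigenvalues then have the distinct orders $t,t^2,\dots,t^n$.

*Step 1: separating the levels.* Let $\Delta_g$ be diagonal, equal to $\beta^{\max(g,h)}$ on group $h$. Put $\Theta_g=\Delta^{1/2}\Delta_g^{-1/2}$, so that $\|\Theta_g\|\le1$, and put

$$Y_g(\zeta)=\Delta_g^{-1/2}(W'-\beta^g\zeta\bar S)\Delta_g^{-1/2}.$$

Split the indices into the groups before $g$, group $g$, and the groups after $g$. For $\zeta\in\mathcal A$,

$$Y_g(\zeta)=\begin{bmatrix}-\zeta\bar S_{<<}&-\zeta\bar S_{<g}&0\\-\zeta\bar S_{g<}&D_g-\zeta\bar S_{gg}&0\\0&0&D_>\end{bmatrix}+O(q^2\varepsilon).$$

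For large $C_2$, the principal block complementary to group $g$ has inverse of norm at most $q^2$. So every left or right null vector $\xi$ of $Y_g(\zeta)$ satisfies

$$\|\xi\|\le q^{O(1)}\|\xi_g\| . \tag{14}$$

Also, the Schur complement $Z_g(\zeta)$ on group $g$ is within $1/4$ of $D_g-\zeta P_g$. In particular, $\|Z_g\|\le q^2$.

The least singular value of $D_g-\zeta P_g$ is at least $1/2$ when $|\zeta|\le2/q$ or $|\zeta|\ge3q/4$. By Rouché's theorem, the number of zeros $\zeta_j$ of $\det Z_g$ in $\mathcal A$ equals the size of group $g$. The levels are disjoint, so the numbers $\beta^g\zeta_j$ are all the eigenvalues. This proves (a).

The zeros are at distance at least $1/q$ from the boundary of $\mathcal A$. The maximum principle, applied to $\det Z_g(\zeta)/\prod_j(\zeta-\zeta_j)$, gives

$$|\det Z_g(\zeta)|\le q^{3B}\prod_j|\zeta-\zeta_j|\quad\text{on }\mathcal A. \tag{15}$$

*Step 2: determinants.* Let $Y_g^\circ,Z_g^\circ$ be the same matrices with $G=0$. Fix an $\eta$-net of $\mathcal A$ such that there are at most $\eta^{-4}$ pairs $(g,\zeta)$ with $\zeta$ in the net.

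Each of $Z_g(\zeta)$ and $Z_g^\circ(\zeta)$ is $D_g$ plus a matrix independent of $D_g$. For every complex $a$ we have $\int_1^2|t-a|^{-1/2}dt\le3$. Integrating over the diagonal entries one at a time gives $\mathbb E|\det|^{-1/2}\le3^B$. So each determinant is below $q^{-4B}$ in modulus with probability at most $q^{-B}$. If $b_0\ge5C_3$, then with probability at least $3/4$,

$$|\det Z_g(\zeta)|,\ |\det Z_g^\circ(\zeta)|\ge q^{-4B}\quad\text{at all net points.} \tag{16}$$

Since $\|Z_g^\circ\|\le q^2$, it follows that $Z_g^\circ(\zeta)$ has at most $b/4$ singular values below $q^{-24\ell}$.

*Step 3: $K$ sees every eigenvector.* Consider a net point with at most $b/4$ such singular values, and take the corresponding right singular vectors. Extend each to length $n$ by solving the rows of $Y_g^\circ(\zeta)\xi=0$ outside group $g$, and multiply by $\Theta_g$. The real and imaginary parts span a real space $\mathcal U$ of dimension at most $b/2$, which depends only on $D,g,\zeta$.

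For a fixed real unit vector $u$, we have $\Pr[\|Ku\|\le2t]\le(4\sqrt m\,t)^b$. Also $\|K\|\le m$. A $(t/m)$-net of the unit sphere of $\mathcal U$ gives

$$\Pr[\sigma_{\min}(K|_{\mathcal U})\le t]\le(48m^2t)^{b/2}.$$

For $t=\eta^{1/2}$ this is at most $\eta^{b/8}$. If $b_0\ge40$, then with probability at least $3/4$ we have $\sigma_{\min}(K|_{\mathcal U})>\eta^{1/2}$ for all these spaces.

Assume this event and (16). We claim that every right null vector $\xi$ of $Y_g(\zeta_j)$ satisfies

$$\|K\Theta_g\xi\|\ge\eta\|\xi_g\| . \tag{17}$$

Suppose not, normalize $\|\xi_g\|=1$, and let $\zeta$ be the net point nearest to $\zeta_j$. Since $Y_g=Y_g^\circ+\varepsilon\Theta_gGK\Theta_g$, (14) gives $\|Y_g^\circ(\zeta)\xi\|\le q^{O(1)}\eta$. So $\xi$ is within $q^{O(1)}\eta$ of the extension of $\xi_g$, and $\|Z_g^\circ(\zeta)\xi_g\|\le q^{O(1)}\eta$.

Hence $\Theta_g\xi$ is within $q^{24\ell+O(1)}\eta$ of a vector $u\in\mathcal U+i\mathcal U$. As $\|\Theta_g\xi\|\ge1$, we have $\|u\|\ge1/2$, and so

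$$\eta^{1/2}/2\le\|Ku\|\le q^{24\ell+O(1)}\eta .$$

The implied constants do not depend on $C_3$ or $b_0$, so this is false for large $C_3$. This proves (17).

*Step 4: the eigenvalues move slowly.* Vary one entry $t=G_{rs}$ over $[0,1]$. Then $\det(W'-z\bar S)=f_0(z)+tf_1(z)$, where $\deg f_1<\deg f_0=n$. The moving eigenvalues satisfy $t=-f_0(z)/f_1(z)$. So they visit no point twice, and they stay on the algebraic curve $\operatorname{Im}(f_0\overline{f_1})=0$, of degree at most $2n$.

Almost every horizontal or vertical line meets this curve at most $2n$ times. Its length on level $g$ is therefore at most $8nq\beta^g$. Hence

$$\mathbb E\sum_{r,s}\ \sum_g\ \sum_{\lambda\text{ on level }g}\beta^{-g}\Big|\frac{\partial\lambda}{\partial G_{rs}}\Big|\le8m^4q .$$

With probability at least $3/4$, the sum is at most $32m^4q$. Fix $D,G,K$ for which this event and the events of Steps 2 and 3 all hold, and the eigenvalues are simple.

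Let $\lambda$ lie on level $g$. Take right and left null vectors $x,y$ of $W'-\lambda\bar S$ with $y^T\bar Sx=1$. Then

$$\frac{\partial\lambda}{\partial G_{rs}}=\varepsilon\,(\Delta^{1/2}y)_r\,(K\Delta^{1/2}x)_s,$$

so $\|\Delta^{1/2}y\|\,\|K\Delta^{1/2}x\|\le q^{O(1)}\beta^g$. On the other hand, (14) and (17), applied to $\Delta_g^{1/2}y$ and $\Delta_g^{1/2}x$, give

$$\|\Delta^{1/2}y\|\ge q^{-O(1)}\beta^{g/2}\|y\|,\qquad \|K\Delta^{1/2}x\|\ge\eta\,q^{-O(1)}\beta^{g/2}\|x\| .$$

So every spectral projector $xy^T\bar S$ of $M'$ has norm at most $q^{O(1)}/\eta$. This proves (b).

*Step 5: the classes.* To two eigenvalues on the same level assign the weight

$$\omega_{ij}=\log_q\frac{q^3}{|\zeta_i-\zeta_j|+\eta}\ge1,$$

and to eigenvalues on different levels the weight 0. Use (15) and (16) at the net point nearest to $\zeta_j$. They give $\prod_i(|\zeta_i-\zeta_j|+\eta)\ge q^{-7B}$, so $\sum_i\omega_{ij}\le10B$.

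Partition the real eigenvalues into $b$ classes so as to minimize the total weight inside classes, as in [23]. Moving one eigenvalue cannot lower the total. So its weight to the rest of its class is at most $10B/b=10\ell$. Do the same in the upper half-plane, and use the conjugate classes in the lower half-plane.

Each class has at most $10\ell+1$ members per level. Two members on the same level satisfy $|\zeta_i-\zeta_j|+\eta\ge q^{-10\ell}\ge2\eta$, and hence $\delta(\lambda_i,\lambda_j)\ge q^{-\omega_{ij}}$. On different levels, $|\delta-1|\le1/m$. This proves (c). ∎

*Moving the eigenvalues.* Fix a class $\{\lambda_j\}$. Choose successively real targets

$$\mu_j\in\big[\,|\lambda_j|,\ (1+1/m)|\lambda_j|\,\big]$$

at relative distance at least $1/q$ from all the $\lambda_i$ and all earlier targets. This is possible because each of these at most $2m$ points excludes a length at most $6|\lambda_j|/q$. Write

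$$f(z)=\prod_j\frac{z-\mu_j}{z-\lambda_j}=1+\sum_j\frac{\rho_j}{z-\lambda_j}.$$

In the product formulas for $\rho_j$ and $f'(\mu_k)$, write each distance as $\delta$ times the larger modulus. The moduli cancel up to a factor $e$, leaving $|\lambda_j|$ and $1/\mu_k$ respectively. The factors $\delta$ from other levels are within $1/m$ of 1, and there are $O(\ell)$ factors from the same level. With Lemma 5(c), this gives

$$|\rho_j|\le q^{O(\ell)}|\lambda_j|,\qquad |\mu_kf'(\mu_k)|\ge q^{-O(\ell)}. \tag{18}$$

Put $v_j=|\lambda_j|^{1/2}$ and $u_j=\rho_j/v_j$. The equations $f(\mu_k)=0$ show that $\operatorname{diag}(\lambda_j)-vu^T=U\operatorname{diag}(\mu_k)U^{-1}$, where

$$U_{jk}=\frac{(|\lambda_j|\mu_k)^{1/2}}{\lambda_j-\mu_k},\qquad (U^{-1})_{kj}=-\frac{\rho_j}{|\lambda_j|}\,\frac{U_{jk}}{\mu_kf'(\mu_k)} .$$

Since $|U_{jk}|\le q$, (18) gives $\|U\|,\|U^{-1}\|\le q^{O(\ell)}$.

Do this for every class in the eigenvector basis of $M'$. Use real data for real classes and conjugate data for conjugate classes. We obtain a real matrix $M''$ whose eigenvector matrix has condition number $q^{O(\ell)}$. Its eigenvalues lie in $[1,a/2]$, where $a=q^3\beta^L$. It differs by rank at most $4b$ from

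$$M_0=\bar S^{-1}(\Delta D+\bar S_0).$$

*Adding the border.* Since $\|M_0\|\le a$, we can write $M''-M_0=G'K'$ with real factors of inner dimension $4b$, where $\|K'\|\le1$ and $\|G'\|\le q^{O(\ell)}a$. Define the $m\times m$ matrix

$$\hat M=\begin{bmatrix}I&0\\K'&I\end{bmatrix}\begin{bmatrix}M''&G'\\0&aI\end{bmatrix}\begin{bmatrix}I&0\\-K'&I\end{bmatrix}.$$

Its leading block is $M_0$, and its eigenvalues lie in $[1,a]$. Since $\|(aI-M'')^{-1}G'\|\le q^{O(\ell)}$, it has an eigenvector matrix of condition number $q^{O(\ell)}$.

Let $U_0=\begin{bmatrix}I&*\\0&I\end{bmatrix}$ be the matrix for which $SU_0^{-1}$ is block lower triangular. Then $\operatorname{cond}U_0\le q^{O(1)}$. Put

$$W=SU_0^{-1}\hat MU_0-S_0 .$$

The matrix $S^{-1}(W+S_0)=U_0^{-1}\hat MU_0$ has the required eigenvalues and eigenvectors. The leading block of $W$ is $\bar SM_0-\bar S_0=\Delta D$, which is diagonal. So $W$ has at most $m+8bm$ nonzeros. ∎

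### E. Proof of Theorem 2

In both cases below, $W$ and $V$ come from Lemma 2. Put $M=S^{-1}(W+S_0)$, $a=\max_j\mu_j$ and $\|Y\|_V=\|V^{-1}YV\|$.

For general $L$ and $\ell$, take $S_0=S_1$, $W_1=W$ and $W_2=\theta I$. Then $R_1=I-M^{-1}$, so $\|R_1\|_V\le1-1/a$. As $\theta\to\infty$ we have $R_2\to I$, so we may assume $\|R_2\|_V\le1+1/(2a)$. The nonzero blocks of $T^k$ are alternating products of $R_1$ and $R_2$. Hence

$$\|T^k\|\le2\operatorname{cond}(V)\,e^{-k/(4a)},$$

which is the required estimate.

For $\ell\le L$, take $S_0=0$ and $W_1=W_2=\theta W$. Then

$$R_s=I-(\theta M+S^{-1}S_s)^{-1},\qquad \|S^{-1}S_s\|_V\le\sigma:=\kappa^2\operatorname{cond}V .$$

With $\theta=4\sigma a$,

$$\|R_s\|_V\le1-\frac1{\theta a}+\frac{\sigma}{\theta(\theta-\sigma)}\le1-\frac1{2\theta a}.$$

So (1) holds with $H=\operatorname{cond}V$ and $\tau=8\sigma a^2\le(m\kappa)^{O(L+\ell)}$. Since $\ell\le L$, this completes the proof. ∎
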